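# Identification-robust confidence intervals in sparse instrumental variables regression: optimal length and a planted clique barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one coefficient of an $s$-sparse structural equation with $K$ endogenous regressors, $L$ instruments and $n$ i.i.d. observations. A robust confidence interval must keep its level whatever the first stage. We measure its length on two sub-Gaussian classes with instruments of strength $\kappa$. The first has one instrument per regressor, and we put $\tau=1/(\kappa\sqrt n)$. The second has a well-conditioned but otherwise arbitrary first stage with $L\ge100K$, and $\tau=1/(\kappa\sqrt n)+\sqrt L/(\kappa^2n)$.

Suppose that $s\tau^2\log K$ is small. Then a polynomial-time estimator has error of order $\tau+s\tau^2\log K$, and a robust interval has length of the same order. This rate is minimax for $2\le s\le K^{1/3}$. The length is attained in polynomial time if $\tau^2\min(s^2\log K,K)$ is also small.

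The main result is a converse. Assume the planted clique hypothesis, polynomially related dimensions, $\tau^2\min(n,K)\gg\log n$ and $s\tau\ge C\sqrt{\log n}$. Then every polynomial-time robust interval of level $1-\alpha$ is unbounded with probability at least $1-\alpha-o(1)$ in an identified Gaussian model. If the coefficients and variances are known to be bounded and $s^2\ll\min(n,K)$, the best polynomial-time length in this range is $\tau\sqrt s$, up to logarithmic factors.

*Keywords:* instrumental variables, sparsity, many weak instruments, confidence sets, minimax rates, planted clique.

## 1. Introduction

We observe $n$ independent copies of a vector $(y,x,z)$ that satisfies
$$y=x^T\beta+u,\qquad \mathbb E[zu]=0. \tag{1.1}$$
All $K$ regressors may be endogenous, there are $L$ instruments, and both $K$ and $L$ may exceed $n$. At most $s$ coefficients are non-zero. We want a confidence interval for $\beta_1$ that is *robust to identification*: its level must hold however weakly $z$ is related to $x$.

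Gleser and Hwang (1987) and Dufour (1997) showed that such an interval must often be unbounded where identification fails. Gautier and Tsybakov (2018) built robust confidence sets for (1.1) by convex programming, and their sets can be infinite for a second reason. Even if each regressor has its own instrument of strength $\kappa$, the sets become infinite once $s$ exceeds about $\kappa\sqrt{n/\log L}$. The authors left open the optimality of their sets, and minimax lower bounds when $L\ne K$.

Later work proposed other relaxations and noted that the unrelaxed programs are NP-hard (Gautier, Rose and Tsybakov (2018), Gautier and Rose (2022)). That is a worst-case statement about particular programs. It does not say whether another efficient method could be informative on typical data.

We show that, under the planted clique hypothesis and the growth conditions (8.1), no efficient method can move this threshold by more than a logarithmic factor. Beyond the threshold lies a polynomially wide range of $s$ in which $\beta_1$ can be estimated accurately in polynomial time and short robust intervals exist. In that range, every polynomial-time robust interval behaves as if the model were unidentified. We also locate the threshold for many weak instruments with an unknown dense first stage.

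**Example 1. Many instruments, jointly strong.** Let $K\asymp n^{3/2}$, $L=100K$ and $s\asymp n^{1/3}$. Suppose that the data are sub-Gaussian and that all singular values of $\mathbb E[zx^T]$ are at least $1/6$. The minimax error for $\beta_1$ is of order $n^{-1/6}\log n$. A polynomial-time estimator attains it, and so does the length of a robust interval. Under the planted clique hypothesis, every polynomial-time robust 95% interval is unbounded with probability at least $0.95-o(1)$ in some Gaussian model of this class.

**Example 2. One instrument per regressor.** Let $K=L=n^2$ and $\mathbb E[zx^T]=2I/\log n$, with Gaussian data. Bounded robust intervals exist up to $s\asymp n/\log^3n$. They can be computed in polynomial time up to $s\asymp\sqrt{n/\log^3n}$. Under the same hypothesis, they cannot be computed in polynomial time beyond $s\asymp\sqrt{n/\log n}$.

Gold, Lederer and Tao (2020) and Belloni, Hansen and Newey (2022) obtain asymptotic intervals with many endogenous regressors. They assume identification, together with sparsity of the first stage or of an orthogonalized instrument. For a fixed number of regressors, the role of $n\kappa^2/\sqrt L$ is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). For exogenous regression, Cai and Guo (2017) found the rate $n^{-1/2}+s\log K/n$. Our minimax lower bound combines their type of sparse prior with a Gaussian prior on the first stage.

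Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018). The closest result is that of Wang, Berthet and Plan (2016), who show that certifying restricted isometry is hard on average. A failure of restricted isometry does not make a coefficient unidentified, however. We must plant an *exact* sparse null vector in the first stage while remaining in the Gaussian instrumental variables model.

With a dense first stage, this means planting a negative spike. Brennan and Bresler (2020) obtain negative spikes from a variant of the hypothesis. We keep the standard hypothesis by pairing the negative spike with a positive one, which does no harm here. For confidence sets under contamination, Diakonikolas, Gao, Kane and Luo (2026) give statistical query lower bounds.

## 2. Basic Definitions and Notation

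We write $|\cdot|_p$ for entrywise $\ell_p$ norms, $|\beta|_0$ for the number of non-zero coordinates, and $\|\cdot\|_{\rm op}$ for the operator norm. The canonical basis vectors are $e_j$, and $1_J$ is the indicator vector of a set $J$. Put
$$\Psi=\mathbb E[zx^T],\qquad T_k=\{v:\ |v|_2\le1,\ |v|_1\le\sqrt k\}.$$
We use the sub-Gaussian norm
$$\|a\|=\sup_{p=1,2,\dots}\big(\mathbb E[a^{2p}]/(2p-1)!!\big)^{1/(2p)}.$$
For a centered Gaussian variable it equals the standard deviation. For a random vector, $\|x\|=\sup_{|v|_2=1}\|v^Tx\|$.

Throughout, $K\ge2$ and $1\le s\le K$. We fix $\alpha\in(0,1/10]$ and $A\ge1$. The positive constants $c,C$ depend only on $\alpha$ and $A$, and may change from line to line.

**Classes on which coverage is required.** Let $\mathcal M(s)$ be the set of pairs $(\mathbb P,\beta)$ such that, with $u=y-x^T\beta$,
$$|\beta|_0\le s,\qquad \mathbb E[zu]=0,\qquad \|z\|\le1,\qquad \|u\|\le A\,\mathbb E[u^2]^{1/2}<\infty .$$
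No assumption is made on the first stage. The error variance is unknown and the errors may be heteroscedastic.

Let $\mathcal G(s)\subset\mathcal M(s)$ be the classical submodel in which $(y,x,z)$ is a non-degenerate centered Gaussian vector and $z\sim N(0,I_L)$. Let $\mathcal M_1(s)$ and $\mathcal G_1(s)$ be the subsets of these two classes on which $\|x\|\le1$, $\|u\|\le1$ and $|\beta|_2\le1$.

An interval $\widehat I$ is given by two endpoints in $[-\infty,\infty]$, and $|\widehat I|$ is its length. It *covers on* a class if $\mathbb P(\beta_1\in\widehat I)\ge1-\alpha$ for every pair in the class.

**Classes on which length is measured.** For $0<\kappa\le1/6$, let $\mathcal P(s,\kappa)$ consist of the pairs in $\mathcal M(s)$ that satisfy $\|x\|\le1$, $\|u\|\le1$ and one of the following scenarios. Every result below holds for each scenario.

**Scenario 1 (matched instruments).** $L=K$ and $v^T\Psi v\ge\kappa|v|_2^2$ for all $v$. We set
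$$\tau=\frac1{\kappa\sqrt n}.$$

**Scenario 2 (unstructured first stage).** $L\ge100K$ and all singular values of $\Psi$ lie in $[\kappa,3\omega]$, where $\omega=\kappa+\sqrt{L/n}$. We set
$$\tau=\frac{\omega}{\kappa^2\sqrt n}=\frac1{\kappa\sqrt n}+\frac{\sqrt L}{\kappa^2n}.$$

Since $\|\Psi\|_{\rm op}\le1$, the upper bound $3\omega$ is automatic when $L\ge n$. Neither scenario imposes sparsity on $\Psi$ or on an inverse of $\Psi$.

**Running time.** As is customary for average-case reductions, elementary operations on real numbers and draws of uniform or Gaussian variables have unit cost. Linear and semidefinite programs count as polynomial-time, and numerical tolerances are ignored.

## 3. The Estimator

Split the sample into three parts of size $m=\lfloor n/3\rfloor$ and put $\ell=\log(20K/\alpha)$. The inputs are the scenario, the sparsity bound $s$ and a target strength $\kappa$. Coverage will not depend on the scenario or $\kappa$ being correct. The constants $C_0\ge1$ and $c_0>0$ are fixed in Section 9.3.

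**Step 1: a rough first stage.** In Scenario 1, set $P=I_K$ and $\kappa_0=\kappa/2$. In Scenario 2, let $\widehat\Psi$ be the average of $z_ix_i^T$ over the first part, and set
$$P=\widehat\Psi/(C_0\omega),\qquad \kappa_0=\kappa^2/(2C_0\omega).$$
In both cases $\kappa_0\le1$ and $1/(\kappa_0\sqrt m)\le C\tau$. The coordinates of $P^Tz$ are split-sample instruments, as in Angrist and Krueger (1995). The matrix $\widehat\Psi$ need not be consistent.

**Step 2: an instrument for $\beta_1$.** Put $k_0=\lceil c_0\kappa_0^2m/\ell\rceil$, $\eta=\kappa_0\sqrt{\ell/m}$ and $S_0=0$. Pass once through the second part. For $t=1,\dots,m$, let $v_t=\sinh(\eta S_{t-1})$ coordinatewise, and
$$w_t=\begin{cases}\dfrac{Pv_t}{\kappa_0|v_t|_2}&\text{if }0<|v_t|_1\le\sqrt{k_0}\,|v_t|_2,\\[2mm]0&\text{otherwise,}\end{cases}\qquad S_t=S_{t-1}+e_1-x_tz_t^Tw_t .$$
Set $w=m^{-1}\sum_tw_t$. The aim is to make $\mathbb E[xz^T]w$ close to $e_1$ in sup-norm.

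This step applies the approachability strategy of Blackwell (1956) with exponential weights as in Freund and Schapire (1997). Sequential debiasing weights, under an $\ell_1$ constraint, appear in Deshpande, Javanmard and Mehrabi (2019).

**Step 3: a pilot and a correction.** Let $\mathbb E_m$ denote the average over the third part and put $\Gamma=20s/\kappa_0$. Define
$$\widetilde\beta\in\arg\min_b\Big\{|b|_1+\Gamma\,\big|\mathbb E_m[P^Tz(y-x^Tb)]\big|_\infty\Big\},\qquad \widehat\beta_1=\widetilde\beta_1+\mathbb E_m[w^Tz(y-x^T\widetilde\beta)].$$
The pilot is a linear program related to the Dantzig selector of Candès and Tao (2007). The correction has the one-step form of Zhang and Zhang (2014). All three steps run in polynomial time.

## 4. Summary of the Main Results

The table gives orders of magnitude on $\mathcal P(s,\kappa)$, ignoring logarithmic factors.

| | $s\ll1/\tau$ | $1/\tau\ll s\ll1/\tau^2$ |
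|---|---|---|
| Estimation error, polynomial time | $\tau$ | $s\tau^2$ |
| Robust interval, unlimited time | $\tau$ | $s\tau^2$ |
| Robust interval, polynomial time | $\tau$ | $\infty$ |
| Interval covering on $\mathcal M_1(s)$, polynomial time | $\tau$ | $\tau\sqrt s$ |

Theorem 6.1 gives finite-sample coverage, and Theorem 7.1 gives all the upper bounds. Theorem 7.2 gives the statistical lower bounds for $2\le s\le K^{1/3}$. These three results use no complexity assumption.

Theorem 8.2 gives the lower bounds for the last two entries of the right column. It assumes the planted clique hypothesis and (8.1). The last entry also needs $s^2=o(\min(n,K))$.

## 5. Sensitivity Characteristics

We follow the approach of Gautier and Tsybakov, which bounds the estimation error by observable characteristics of the design. Let $\widehat G=\mathbb E_m[P^Tzx^T]$ and $\widehat\Sigma=\mathbb E_m[xx^T]$. Define
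$$\widehat\kappa=\min\{v^T\widehat Gv:\ v\in T_{9s},\ |v|_2=1\},\qquad \widehat\phi=\max\{v^T\widehat\Sigma v:\ v\in T_{9s}\}.$$

**Proposition 5.1.** *Let $|\beta|_0\le s$ and $\xi=|\mathbb E_m[P^Tzu]|_\infty$. If $\widehat\kappa\ge\kappa_0/2$, then*
$$\widetilde\beta-\beta\in(\Gamma\xi/\sqrt s)\,T_{9s}.$$

The estimator only needs the inequality $\widehat\kappa\ge\kappa_0/2$ to be true. Our interval has to verify it, which is a non-convex problem. The relaxation of d'Aspremont, El Ghaoui, Jordan and Lanckriet (2007) gives the computable quantities
$$\widehat\kappa_{\rm SDP}=\min\{\operatorname{tr}(\widehat GQ):\ Q\succeq0,\ \operatorname{tr}Q=1,\ |Q|_1\le9s\},$$
$$\widehat\phi_{\rm SDP}=\max\{\operatorname{tr}(\widehat\Sigma Q):\ Q\succeq0,\ \operatorname{tr}Q\le1,\ |Q|_1\le9s\}.$$
Taking $Q=vv^T$ shows that $\widehat\kappa_{\rm SDP}\le\widehat\kappa$ and $\widehat\phi_{\rm SDP}\ge\widehat\phi$.

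## 6. Confidence Sets

Put $\widehat\sigma(b)=\mathbb E_m[(y-x^Tb)^2]^{1/2}$ and $\widehat\delta=|e_1-\mathbb E_m[xz^T]w|_\infty$. Let
$$r_1=8A|w|_2\sqrt{\log(6/\alpha)/m},\qquad r_2=8A\max_j|Pe_j|_2\sqrt{\ell/m}.$$
Given statistics $\underline\kappa\le\widehat\kappa$ and $\overline\phi\ge\widehat\phi$, check whether
$$\underline\kappa\ge\kappa_0/2\qquad\text{and}\qquad4\Gamma^2r_2^2\,\overline\phi\le s. \tag{6.1}$$
If (6.1) fails, report the whole real line. Otherwise report
$$\widehat\beta_1\pm2\widehat\sigma(\widetilde\beta)\,(r_1+3\Gamma r_2\widehat\delta).$$
Call this interval $\widehat I_{\rm ex}$ when it uses $(\widehat\kappa,\widehat\phi)$, and $\widehat I_{\rm SDP}$ when it uses $(\widehat\kappa_{\rm SDP},\widehat\phi_{\rm SDP})$. For bounded parameters, let $\widehat I_1$ be the interval
$$\mathbb E_m[w^Tzy]\pm(r_1+\sqrt s\,\widehat\delta).$$
Both $\widehat I_{\rm SDP}$ and $\widehat I_1$ are computable in polynomial time. The numerical constants are conservative.

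**Theorem 6.1.** *Let $m\ge64A^4\ell$. Then $\widehat I_{\rm ex}$ and $\widehat I_{\rm SDP}$ cover on $\mathcal M(s)$, and $\widehat I_1$ covers on $\mathcal M_1(s)$.*

## 7. Rates of Convergence

Define
$$\rho=\tau+s\tau^2\log K .$$

**Theorem 7.1.** *There are constants $c,C$ with the following property. If $s\tau^2\log K\le c$ and $(\mathbb P,\beta)\in\mathcal P(s,\kappa)$, then with probability at least $1-2\alpha$:*

*(i) $|\widehat\beta_1-\beta_1|\le C\rho$ and $|\widehat I_{\rm ex}|\le C\rho$;*

*(ii) if also $\tau^2\min(s^2\log K,K)\le c$, then $\widehat I_{\rm SDP}=\widehat I_{\rm ex}$;*

*(iii) $|\widehat I_1|\le C\tau\sqrt{s\log K}$.*

Since $\tau^2\ge1/n$, the hypothesis implies the sample size condition of Theorem 6.1.

**Theorem 7.2.** *There is a constant $c$ with the following property. If $2\le s\le K^{1/3}$ and $s\tau^2\log K\le1$, then every estimator $\check\beta_1$ satisfies*
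$$\sup_{(\mathbb P,\beta)\in\mathcal P(s,\kappa)\cap\mathcal G_1(s)}\mathbb P\big(|\check\beta_1-\beta_1|\ge c\rho\big)\ge1/3 .$$

Apply this to the midpoint of an interval, and note that $3\alpha<1/3$. It follows that the length in Theorem 7.1(i) is optimal in this range, even among intervals that cover only on $\mathcal P(s,\kappa)\cap\mathcal G_1(s)$. With unlimited computation, robustness to identification therefore costs at most a constant factor.

## 8. Limits of Polynomial-Time Confidence Sets

**Assumption 8.1 (planted clique hypothesis).** Let $N_0\to\infty$ and $k=o(\sqrt{N_0})$. The *null graph* has $N_0$ vertices and independent edges of probability $1/2$. The *planted graph* is the null graph with a clique added on a uniformly chosen set of $k$ vertices. For every sequence of randomized polynomial-time tests, the rejection probabilities under the two graphs differ by $o(1)$.

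In this section $K,L,s,\kappa$ depend on $n\to\infty$, and $N=\min(n,\lfloor K/2\rfloor)$. For a sufficiently large absolute constant $C_*$, we assume
$$n+L\le N^{O(1)},\qquad\tau\le1,\qquad\frac{\tau^2N}{\log n}\to\infty,\qquad s\tau\ge C_*\sqrt{\log n}. \tag{8.1}$$

Let $\mathbb Q_n$ be the law of a sample from
$$x=\Psi^Tz+v/2,\qquad y=v_0/2,$$
where $z,v,v_0$ are independent and standard Gaussian. In Scenario 1, $\Psi=2\kappa I$. In Scenario 2, $\Psi$ is drawn once, with independent $N(0,4\kappa^2/L)$ entries.

By (9.2) below, this model with $\beta=0$ belongs to $\mathcal P(s,\kappa)\cap\mathcal G_1(s)$ with probability tending to one over the draw of $\Psi$. In particular it is point identified, and Theorem 7.1 applies to it whenever $s\tau^2\log K\le c$.

**Theorem 8.2.** *Let Assumption 8.1 and (8.1) hold, and let $\widehat I$ be computable in randomized polynomial time.*

*(i) If $\widehat I$ covers on $\mathcal G(s)$, then*
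$$\liminf_n\ \mathbb Q_n(\widehat I\text{ is unbounded})\ge1-\alpha .$$
*Likewise, for any sequence $b_n$, a polynomial-time test of $\beta_1=b_n$ with level $\alpha$ on $\mathcal G(s)$ rejects under $\mathbb Q_n$ with probability at most $\alpha+o(1)$.*

*(ii) If $\widehat I$ covers on $\mathcal G_1(s)$ and $s^2=o(N)$, then*
$$\liminf_n\ \mathbb Q_n\Big(|\widehat I|\ge c\min\big(1,\tau\sqrt{s/\log n}\big)\Big)\ge1-2\alpha .$$

Part (i) reaches the conclusion of the Gleser–Hwang and Dufour theorems in an identified model. Part (ii) shows that the loss is not caused only by an unbounded parameter space. Both parts follow from an unconditional reduction.

**Proposition 8.3.** *Let (8.1) hold and $s^2=o(N)$. For large $n$ there are $N_0\in[\sqrt N,N]$, $k=o(\sqrt{N_0})$ and a randomized polynomial-time map from graphs on $N_0$ vertices to samples of size $n$ with the following properties, up to $o(1)$ in total variation.*

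*(a) The null graph is mapped to $\mathbb Q_n$.*

*(b) The planted graph is mapped to a mixture of laws $\mathbb P^{\otimes n}$. Each such $\mathbb P$ has $\|x\|\le1$ and $\|y\|=1/2$. For each there is a unit vector $\theta$ with $\theta_1\ge c\min(1,\tau\sqrt{s/\log n})$ such that $(\mathbb P,t\theta)\in\mathcal G(s)$ for all real $t$.*

In Theorem 8.2(i) it suffices to assume coverage on the point-identified members of $\mathcal G(s)$. Indeed, add $\epsilon(z_1,\dots,z_K)^T$ to $x$ while keeping $\beta$ and $u$ fixed. The new $\Psi$ has full column rank for all but finitely many $\epsilon$, and the laws converge in total variation as $\epsilon\to0$.

Theorem 7.1(ii) shows that the requirements on $s\tau$ and on $\tau^2K$ in (8.1) are needed, up to logarithmic factors. The requirement $n\tau^2\gg\log n$ comes from the proof. As $n\tau^2\ge1$ always, it excludes only a logarithmic window. That window contains Scenario 1 with constant $\kappa$, for which we prove no computational lower bound. In Scenario 2, constant $\kappa$ is allowed when $L\gg n\log n$.

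## 9. Appendix

### 9.1. Probability Bounds

**Lemma 9.1.** *Suppose that $\mathbb E|D|^p\le B^p(2p-1)!!$ for all integers $p\ge2$. Then, for $|\eta|\le1/(4B)$,*
$$\mathbb Ee^{\eta D}\le1+\eta\,\mathbb ED+3B^2\eta^2 .$$

**Proof.** For $p\ge2$ we have $(2p-1)!!\le\frac382^pp!$. The terms of order at least two in the exponential series therefore sum to at most $\frac38\sum_{p\ge2}(2B|\eta|)^p\le3B^2\eta^2$. $\square$

By the Cauchy–Schwarz inequality, the lemma applies to a product $au$ with $B=\|a\|\|u\|$. If $\mathbb E[au]=0$, Chernoff's bound gives
$$\mathbb P\big(|\mathbb E_m[au]|>4\|a\|\|u\|\sqrt{t/m}\big)\le2e^{-t},\qquad0<t\le m/16. \tag{9.1}$$

**Lemma 9.2.** *Let $a\in\mathbb R^d$ and $a'\in\mathbb R^{d'}$ be random vectors, possibly dependent, and let $k\le d$ and $k'\le d'$. Suppose that $\|v^Ta\|\le1$ for all $k$-sparse unit vectors $v$, and likewise for $a'$ and $k'$. Put*
$$h=k\log(ed/k)+k'\log(ed'/k')+t .$$
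*With probability at least $1-e^{-t}$,*
$$\sup_{v\in T_k,\,v'\in T_{k'}}\big|v^T(\mathbb E_m-\mathbb E)[aa'^T]v'\big|\le C\big(\sqrt{h/m}+h/m\big).$$

**Proof.** Take a $1/4$-net of each sparse unit sphere. There are at most $(9ed/k)^k(9ed'/k')^{k'}$ pairs of net points. The supremum over sparse unit vectors is at most twice the maximum over these pairs. Bernstein's inequality and a union bound control that maximum. Finally, $T_k$ lies in twice the convex hull of the $k$-sparse unit vectors (Plan and Vershynin (2013), Lemma 3.1). $\square$

We use two further known facts. A $p\times q$ standard Gaussian matrix with $p\ge q$ satisfies
$$\mathbb P\big(\text{all singular values lie in }\sqrt p\pm(\sqrt q+t)\big)\ge1-2e^{-t^2/2} \tag{9.2}$$
(Davidson and Szarek (2001)). If $J,J'$ are independent uniform $k$-subsets of a set of size $d$, comparison with sampling with replacement (Hoeffding (1963)) gives
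$$\mathbb E\,\lambda^{|J\cap J'|}\le\exp\big((\lambda-1)k^2/d\big),\qquad\lambda\ge1. \tag{9.3}$$

### 9.2. Proofs of Proposition 5.1 and Theorem 6.1

**Proof of Proposition 5.1.** Let $\Delta=\widetilde\beta-\beta$, let $J$ be the support of $\beta$, and let $\widetilde\xi=|\mathbb E_m[P^Tz(y-x^T\widetilde\beta)]|_\infty$. Optimality of $\widetilde\beta$ gives
$$|\Delta_{J^c}|_1+\Gamma\widetilde\xi\le|\Delta_J|_1+\Gamma\xi .$$
Put $M=\max(|\Delta_J|_1,\Gamma\xi)$. Then $|\Delta|_1\le3M$ and $|\widehat G\Delta|_\infty\le\xi+\widetilde\xi\le3M/\Gamma$. Hence
$$\Delta^T\widehat G\Delta\le9M^2/\Gamma=9\kappa_0M^2/(20s).$$

If $M=0$ then $\Delta=0$, so assume $M>0$. If $|\Delta|_2\ge M/\sqrt s$, then $\Delta/|\Delta|_2\in T_{9s}$ and $\Delta^T\widehat G\Delta\ge\kappa_0M^2/(2s)$, a contradiction. Thus $|\Delta|_2<M/\sqrt s$. This gives $|\Delta_J|_1<M$, so $M=\Gamma\xi$ and the claim follows. $\square$

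**Proof of Theorem 6.1.** Condition on the first two parts of the sample. We have $\mathbb Eu^4\le3A^4(\mathbb Eu^2)^2$. The lower-tail inequality for non-negative variables gives $\mathbb E_m[u^2]\ge\mathbb E[u^2]/4$ outside an event of probability $e^{-m/(11A^4)}\le e^{-\ell}$. In that case $\|u\|\le2A\widehat\sigma(\beta)$.

Apply (9.1) to $w^Tz$ with $t=\log(6/\alpha)$, and to each coordinate of $P^Tz$ with $t=\ell$. With probability at least $1-\alpha/3-(2K+1)e^{-\ell}\ge1-\alpha$,
$$|\mathbb E_m[w^Tzu]|\le r_1\widehat\sigma(\beta),\qquad\xi\le r_2\widehat\sigma(\beta). \tag{9.4}$$

If (6.1) fails, the interval is the whole line. If (6.1) and (9.4) hold, Proposition 5.1 gives $|\Delta|_1\le3\Gamma r_2\widehat\sigma(\beta)$ and
$$|\widehat\sigma(\widetilde\beta)-\widehat\sigma(\beta)|\le(\Delta^T\widehat\Sigma\Delta)^{1/2}\le\Gamma\xi\sqrt{\overline\phi/s}\le\widehat\sigma(\beta)/2. \tag{9.5}$$
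Moreover,
$$\widehat\beta_1-\beta_1=\mathbb E_m[w^Tzu]+(e_1-\mathbb E_m[xz^T]w)^T\Delta .$$
Its absolute value is at most $\widehat\sigma(\beta)(r_1+3\Gamma r_2\widehat\delta)$, and $\widehat\sigma(\beta)\le2\widehat\sigma(\widetilde\beta)$ by (9.5). So the interval contains $\beta_1$.

For $\widehat I_1$, use the same identity with the pilot replaced by $0$. On $\mathcal M_1(s)$ we have $|\beta|_1\le\sqrt s$ and $\|u\|\le1$, so (9.1) gives the result. $\square$

### 9.3. Proof of Theorem 7.1

Fix a pair in $\mathcal P(s,\kappa)$. Put $G=\Psi$ in Scenario 1 and $G=\Psi^T\Psi/(C_0\omega)$ in Scenario 2. In both cases $v^TGv\ge2\kappa_0|v|_2^2$ for all $v$.

**Lemma 9.3.** *There are constants $C_0,C_1\ge1$ with the following property. Let $k\ge1$ be an integer with $h_k=\min(k\ell,K)\le m$. With probability at least $1-\alpha/10$, for all $v,v'\in T_k$,*
$$|Pv|_2\le1\qquad\text{and}\qquad|v^TEv'|\le C_1\sqrt{h_k/m},$$
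*where $E$ is any of $P^T\Psi-G$, $\ \widehat G-G$ and $\widehat\Sigma-\mathbb E[xx^T]$.*

**Proof.** We may assume $k\le K$, and then $k\log(eK/k)\le h_k$. We apply Lemma 9.2 a bounded number of times, with $t$ a constant depending on $\alpha$.

In Scenario 1 the claims on $P$ and $P^T\Psi-G$ are trivial, so consider Scenario 2. If $L\le m$, Lemma 9.2 gives $|\widehat\Psi v|_2\le3\omega+C\sqrt{L/m}$, because $h_k\le L$. If $L>m$, the Cauchy–Schwarz inequality and Lemma 9.2 give
$$|\widehat\Psi v|_2^2\le\Big\|\frac1m\sum z_iz_i^T\Big\|_{\rm op}\cdot\frac1m\sum(x_i^Tv)^2\le CL/m,$$
with sums over the first part. In both cases $|\widehat\Psi v|_2\le C_0\omega$ for a constant $C_0$, which we now fix.

The matrix $P^T\Psi-G$ is the centered sample mean of $x(\Psi^Tz)^T/(C_0\omega)$, and $\|\Psi^Tz\|\le3\omega$. So Lemma 9.2 bounds it as claimed.

Now, in either scenario, condition on $P$. We have $\|v^TP^Tz\|\le1$ for all $k$-sparse unit vectors $v$. Lemma 9.2 on the third part bounds $\widehat G-P^T\Psi$ and $\widehat\Sigma-\mathbb E[xx^T]$. $\square$

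We take $c_0=1/(2C_1^2)$ in Step 2.

**Lemma 9.4.** *Let $m\ge64\ell$. Suppose that $|Pv|_2\le1$ and $v^TP^T\Psi v\ge\kappa_0$ for all unit vectors $v\in T_{k_0}$. Then $|w|_2\le1/\kappa_0$. Moreover, with probability at least $1-2e^{-\ell}$ given $P$,*
$$|e_1-\Psi^Tw|_\infty\le k_0^{-1/2}+28\kappa_0^{-1}\sqrt{\ell/m}.$$

**Proof.** Each $w_t$ has norm at most $1/\kappa_0$, hence so does $w$. Let $D_t=e_1-x_tz_t^Tw_t$, and let $d_t=e_1-\Psi^Tw_t$ be its mean given the past. Lemma 9.1 applies conditionally to each coordinate of $D_t$ with $B=2/\kappa_0$. It gives
$$\mathbb E_{t-1}e^{\pm\eta D_{tj}}\le1\pm\eta d_{tj}+12\ell/m. \tag{9.6}$$

Put $\Phi_t=\sum_j\cosh(\eta S_{tj})$. In the first case of the definition of $w_t$, we have $v_t^T\Psi^Tw_t\ge|v_t|_2$, so $v_t^Td_t\le0$. In the second case,
$$v_t^Td_t\le|v_t|_2\le k_0^{-1/2}|v_t|_1\le k_0^{-1/2}\Phi_{t-1}.$$
In both cases, (9.6) yields
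$$\mathbb E_{t-1}\Phi_t\le(1+12\ell/m)\Phi_{t-1}+\eta v_t^Td_t\le(1+12\ell/m+\eta k_0^{-1/2})\Phi_{t-1}.$$
Thus $\mathbb Ee^{\eta|S_m|_\infty}\le2K\exp(12\ell+m\eta k_0^{-1/2})$. By Markov's inequality, outside an event of probability $e^{-\ell}$,
$$|S_m|_\infty\le mk_0^{-1/2}+14\ell/\eta .$$

Inequality (9.6) also gives $\mathbb E_{t-1}e^{\pm\eta(D_{tj}-d_{tj})}\le e^{12\ell/m}$. So $|\sum_t(D_t-d_t)|_\infty\le14\ell/\eta$ outside an event of probability $2Ke^{-2\ell}\le e^{-\ell}$. Since $\sum_tD_t=S_m$ and $\sum_td_t=m(e_1-\Psi^Tw)$, the result follows. $\square$

**Proof of Theorem 7.1.** If the constant $c$ is small, then $c_0\kappa_0^2m/\ell\ge1$, and so $k_0\ell\le2c_0\kappa_0^2m$. Lemma 9.3 with $k=k_0$ then gives the hypothesis of Lemma 9.4.

Apply Lemma 9.4, then Lemma 9.2 to $x$ and $\kappa_0w^Tz$, and Markov's inequality to $\widehat\sigma(\beta)^2$. We obtain
$$r_1\le C\tau,\qquad\Gamma r_2\le Cs\tau\sqrt\ell,\qquad\widehat\delta\le C\tau\sqrt\ell,\qquad\widehat\sigma(\beta)\le C. \tag{9.7}$$
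As $\ell\le C\log K$, this proves (iii).

Lemma 9.3 with $k=9s$ gives $\widehat\kappa\ge\kappa_0$ and $\widehat\phi\le2$. Also $\Gamma^2r_2^2/s\le Cs\tau^2\ell$ is small. So (6.1) holds for the exact characteristics. On the event (9.4), the interval contains $\beta_1$, and by (9.5) and (9.7) its length is at most $C(\tau+s\tau^2\ell)$. This proves (i).

For (ii), suppose first that $s^2\tau^2\log K\le c$. Lemma 9.3 with $k=1$ bounds the entries of $E=\widehat G-G$ and of $E=\widehat\Sigma-\mathbb E[xx^T]$. Every feasible $Q$ then satisfies
$$|\operatorname{tr}(EQ)|\le9sC_1\sqrt{\ell/m}\le\kappa_0 .$$
Suppose instead that $K\tau^2\le c$. Lemma 9.3 with $k=K$ gives $|\operatorname{tr}(EQ)|\le\|E\|_{\rm op}\le\kappa_0$. In both cases $\widehat\kappa_{\rm SDP}\ge\kappa_0$ and $\widehat\phi_{\rm SDP}\le2$, so (6.1) holds again.

Apart from (9.4), we used at most seven events, each failing with probability at most $\alpha/10$. $\square$

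### 9.4. Proof of Theorem 7.2

**Lemma 9.5.** *Let $\Sigma_i$ be diagonal matrices with diagonal entries at least $1/4$, let $|f_i|_2^2\le2$, and let $c_i$ be real numbers. Consider non-negative vectors $\zeta$, padded with zeros as needed, whose supports avoid those of the $f_i$ and which satisfy $64c_i^2|\zeta|_2^2\le1$ for all $i$. Put*
$$Q_\zeta=\bigotimes_iN\big(0,\Sigma_i+c_i(\zeta f_i^T+f_i\zeta^T)\big).$$
*Then*
$$\int\frac{dQ_\zeta\,dQ_{\zeta'}}{dQ_0}\le\exp\Big(64\,\zeta^T\zeta'\sum_ic_i^2\Big).$$

**Proof.** Fix a factor and whiten it by $\Sigma_i^{-1/2}$. The two covariances become $I+B$ and $I+B'$, where $B$ and $B'$ have operator norm at most $2^{-1/2}$. Gaussian integration shows that this factor contributes $\det(I-BB')^{-1/2}$.

The matrix $BB'$ has the eigenvalue
$$\chi=c_i^2(f_i^T\Sigma_i^{-1}f_i)(\zeta^T\Sigma_i^{-1}\zeta')$$
twice, and its other eigenvalues are zero. Since $0\le\chi\le32c_i^2\zeta^T\zeta'\le1/2$, the contribution is $(1-\chi)^{-1}\le e^{2\chi}$. $\square$

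We use two priors:

- (a) $\zeta=c\tau e_1$;
- (b) $\zeta=c\tau\sqrt{\log K}\,1_J$, where $J$ is a uniform $(s-1)$-subset of $\{2,\dots,K\}$.

Suppose that
$$\max_i|c_i|\le C,\qquad\sum_ic_i^2\le C/\tau^2. \tag{9.8}$$
Both priors have $|\zeta|_2\le c$. For small $c$, Lemma 9.5 therefore applies and $|\zeta|_2\le1/10$. Put $c'=64Cc^2$, which we may take below $1/3$. One plus the chi-square divergence of the mixture from $Q_0$ is at most $e^{c'}$ under (a). By (9.3) and $s\le K^{1/3}$, it is at most $\exp(K^{-1/3}(K^{c'}-1))\le e^{3c'}$ under (b). So, for small $c$, each mixture is within $0.05$ of $Q_0$ in total variation.

**Case 1: Scenario 1, or Scenario 2 with $L\le n\kappa^2$.** Here $\tau\le2/(\kappa\sqrt n)$. Any instruments beyond the first $K$ are taken to be independent noise and are omitted from the notation.

Write $x=2\kappa z+v$. Under $Q_0$, let $z,v,y$ be independent and Gaussian with covariances $I$, $I/4$ and $1/4$, so that $\beta=0$.

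For (a), change only $\mathbb E[zy]$ to $2\kappa\zeta$. Then $\beta=\zeta$.

For (b), also change $\mathbb E[vz_1]$ to $2\kappa\zeta$. Then
$$\Psi=2\kappa(I+e_1\zeta^T),\qquad\beta=\zeta-|\zeta|_2^2e_1,$$
and the vectors $(z_2,\dots,z_K,y)$ and $(v,z_1)$ are independent.

All these models lie in $\mathcal P(s,\kappa)\cap\mathcal G_1(s)$. Lemma 9.5 applies with at most $2n$ factors and $c_i=2\kappa$, so (9.8) holds.

**Case 2: Scenario 2 with $L>n\kappa^2$.** Here $\tau\le2\sqrt L/(n\kappa^2)$. Given a positive definite matrix $M$ and a vector $\beta$, draw the rows of $\Psi$ independently from $N(0,4\kappa^2M/L)$. Let $z\sim N(0,I_L)$ and
$$\binom xy=\binom{\Psi^Tz}{\beta^T\Psi^Tz}+N\big(0,\tfrac12I-\Theta\big),\qquad\Theta=4\kappa^2\begin{pmatrix}M&M\beta\\\beta^TM&\beta^TM\beta\end{pmatrix},$$
with noise independent of $z$. We compare two hypotheses indexed by a sign.

For (a), take $M=I$, $\beta=\pm\zeta$ and $f=\pm e_{K+1}$.

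For (b), take
$$M=I\pm(e_1\zeta^T+\zeta e_1^T),\qquad\beta=M^{-1}\zeta=\frac{\zeta\mp|\zeta|_2^2e_1}{1-|\zeta|_2^2},\qquad f=e_{K+1}\pm e_1 .$$

In both cases $h=\beta^TM\beta\le1$ depends neither on the sign nor on $J$, and
$$\Theta=4\kappa^2\big(\operatorname{diag}(I_K,h)+\zeta f^T+f\zeta^T\big)\prec\tfrac12I .$$
By (9.2) with $t=\sqrt L/4$, the singular values of $\Psi$ lie in $[\kappa,3\kappa]$ with probability at least $0.99$. On that event $\|x\|^2\le9\kappa^2+1/2\le1$ and $\|u\|^2\le(1+|\beta|_2^2)/2\le1$. The model then lies in $\mathcal P(s,\kappa)\cap\mathcal G_1(s)$.

Let $Z$ be the $n\times L$ matrix of instruments, and let $d_1,\dots,d_n$ be the eigenvalues of $ZZ^T/L$. Condition on $Z$, integrate out $\Psi$, and rotate the observations into the eigenbasis of $ZZ^T$. The rotated vectors $(x_i,y_i)$ are independent with laws
$$N\big(0,\tfrac12I+(d_i-1)\Theta\big).$$
This has the form of Lemma 9.5 with $c_i=4\kappa^2(d_i-1)$, and $Q_0$ is the same for both signs.

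We have $\mathbb E\sum_i(d_i-1)^2=n(n+1)/L$ and $\mathbb E\max_id_i\le C(1+n/L)$. By Markov's inequality, (9.8) holds with probability at least $0.95$. The two mixtures are therefore within $0.15$ in total variation.

**Conclusion.** In each case we have two mixtures within $0.15$ in total variation, each giving mass at least $0.99$ to the class. The coefficient $\beta_1$ is constant under each mixture. Its two values differ by at least $c\tau$ under (a), and by at least $cs\tau^2\log K$ under (b). So any estimator errs by at least half this difference, somewhere in the class, with probability at least $(1-0.15)/2-0.01>1/3$. Taking the larger of the two differences proves the theorem. $\square$

### 9.5. Proofs of Proposition 8.3 and Theorem 8.2

For a large absolute constant $C_2$, set
$$\mu=\frac1{8\sqrt{\log n}},\qquad k=\Big\lceil\frac{C_2\sqrt{\log n}}\tau\Big\rceil,\qquad q=\Big\lfloor\frac s{3k}\Big\rfloor,\qquad N_0=\Big\lfloor\frac N{3q}\Big\rfloor .$$
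With $C_*=6C_2$ we have $q\ge1$. Since $qk\le s=o(\sqrt N)$, we also have $k=o(\sqrt{N_0})$, and $N_0\ge\sqrt N$ for large $n$.

Steps 1 and 2 use devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018), and the folklore device of adding a known clique vertex. Steps 3 to 5 build the instrumental variables model.

**Step 1: from a graph to a Gaussian matrix.** Let $\varphi_a$ be the $N(a,1)$ density, with $0<a\le\sqrt2\mu$. Map the bit $1$ to a draw from $\varphi_a$. Map the bit $0$ to a draw from the density proportional to $(2\varphi_0-\varphi_a)_+$. The latter draw is made by rejection from $\varphi_0$, with acceptance probability at least $1/2$. Stopping after $n$ trials causes a negligible error.

A fair bit is mapped to a density that is at least $\varphi_0/(1+\epsilon)$, where, for large $n$,
$$\epsilon=\int(\varphi_a-2\varphi_0)_+\le\exp\Big(-\frac{(\log2-a^2/2)^2}{2a^2}\Big)\le n^{-5}.$$
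We convert at most $n^2$ bits. At a total cost of $o(1)$, we may thus treat the images of fair bits as exactly $N(0,1)$.

Convert each edge indicator with $a=\sqrt2\mu$, and call the result $\xi_{ij}$, $i<j$. With fresh standard normals $\xi'_{ij}$, place $(\xi_{ij}\pm\xi'_{ij})/\sqrt2$ in positions $(i,j)$ and $(j,i)$. Fill the diagonal with fresh standard normals and permute the columns at random.

The null graph gives a standard Gaussian matrix. For the planted graph, condition on the clique $J$ and on its image $J'$ under the permutation. The mean is $\mu1_J1_{J'}^T$, except that it vanishes on a uniformly random perfect matching of $J$ with $J'$.

Let $\mathrm{Fix}$ be the number of fixed points of a uniform permutation of $k$ elements. The chi-square divergence from the Gaussian law with mean $\mu1_J1_{J'}^T$ is
$$\mathbb Ee^{\mu^2\mathrm{Fix}}-1\le\exp(e^{\mu^2}-1)-1=o(1).$$
So we may take the mean to be exactly $\mu1_J1_{J'}^T$.

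**Step 2: involving the first coordinate.** Replace each row $a$ by the $q$ rows $a/\sqrt q+a_j-\bar a$, where $a_1,\dots,a_q$ are fresh standard Gaussian vectors with average $\bar a$. The noise remains standard Gaussian. There are now $qk$ planted rows, each with mean $\mu1_{J'}/\sqrt q$.

Draw $N$ fair bits. With probability $1-o(1)$, at least $qN_0$ of them equal one. Put the $qN_0$ rows at random distinct positions among the ones, and fill the other rows with standard Gaussian noise. Convert the bits with $a=\mu$ and insert the result as a new first column. Append noise columns to obtain an $N\times N$ matrix $W$.

In the planted case, let $J''$ be the set of positions of the planted rows. It is a uniform $qk$-subset of the ones. Compare this with the experiment in which $J''$ is a uniform $qk$-subset of all positions, the bits on $J''$ equal one, and the other bits are fair. In both experiments, $J''$ is uniform among the ones given the bits. By (9.3) with $\lambda=2$, the two laws of the bits have chi-square divergence at most $\exp(q^2k^2/N)-1=o(1)$.

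Hence, up to $o(1)$ in total variation, $W=\Xi$ in the null case and $W=\nu fg^T+\Xi$ in the planted case. Here $\Xi$ is a standard Gaussian matrix independent of $(f,g)$, and
$$f=\frac{1_{J''}}{\sqrt{qk}},\qquad g=\frac{\sqrt q\,e_1+1_{J'}}{\sqrt{q+k}},\qquad\nu=\mu\sqrt{k(q+k)}\ge\frac{C_2}{8\tau}, \tag{9.9}$$
with $J'$ relabeled so that $1\notin J'$. The number $\nu$ is known exactly. The unit vectors $f$ and $g$ have $qk+k+1\le s$ non-zero coordinates in total. Since $q\ge s/(6k)$,
$$g_1=\sqrt{q/(q+k)}\ge c\min\big(1,\tau\sqrt{s/\log n}\big). \tag{9.10}$$
From now on we condition on $(f,g)$.

**Step 3: a simulation device.** Let $U$ be an $n\times N$ matrix and $R$ an $n\times n$ positive definite matrix, both generated independently of $W$, with
$$\|R^{-1/2}U\|_{\rm op}\le\nu. \tag{9.11}$$
Define $\mathcal T(W;U,R)=UW/\nu+E$, where $E$ has fresh independent $N(0,R-UU^T/\nu^2)$ columns.

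Given $(U,R)$, this matrix has independent Gaussian columns with covariance $R$. Its mean is $0$ in the null case and $Ufg^T$ in the planted case. Computing it does not require knowledge of $f$ or $g$.

Put $\gamma=4\kappa\le2/3$ and draw a standard Gaussian $n\times L$ matrix $Z$. We will build $X=[X_1,X_2,X_3]$, with blocks of $N$, $N$ and $K-2N$ columns. The output has instruments $Z$, regressors $X/2$, and independent $N(0,1/4)$ outcomes.

The construction needs a few matrix inequalities, each of which holds with probability $1-o(1)$. If one fails, we output an arbitrary sample. This costs $o(1)$ in total variation.

Let $v_1=(g,0,0)$ and $v_2=(0,f,0)$. These are orthonormal vectors of $\mathbb R^K$.

**Step 4: Scenario 1.** Split $Z=[Z_1,Z_2,Z_3]$ in the same way as $X$. With a fresh standard Gaussian matrix $\Xi'$, the matrices $W^\pm=(W\pm\Xi')/\sqrt2$ are independent. They have the same form as $W$, with $\nu/\sqrt2$ in place of $\nu$. Using this value in Step 3, set
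$$X_1=\gamma Z_1+\mathcal T(W^+;\gamma Z_2,I),\qquad X_2=\gamma Z_2+\mathcal T\big((W^-)^T;\gamma Z_1,I\big).$$
Let $X_3$ be $\gamma Z_3$ plus standard Gaussian noise.

By (9.2), with probability $1-o(1)$ we have $\gamma\|Z_j\|_{\rm op}\le3\gamma\sqrt n=12/\tau$ for $j=1,2$. So (9.11) holds when $C_2$ is large.

The result is $X=Z\Pi+V$, where $V$ is standard Gaussian and independent of $Z$. In the null case $\Pi=\gamma I$, which gives $\mathbb Q_n$. In the planted case
$$\Pi=\gamma(I+v_1v_2^T+v_2v_1^T).$$
This matrix annihilates $\theta=(v_1-v_2)/\sqrt2$. Also $\|x\|^2\le(4\gamma^2+1)/4\le1$.

**Step 5: Scenario 2.** Since $N\le L$ and $\tau^2N\to\infty$, we have $L/(n\kappa^2)\to\infty$. Hence $\tau\le2\sqrt L/(n\kappa^2)$ for large $n$. Define
$$(\iota,\varepsilon)=\begin{cases}(0,\ 9\gamma^2n/L)&\text{if }L<n,\\(1,\ 128\gamma^4n/L)&\text{if }L\ge n.\end{cases}$$
Then $\varepsilon\to0$. In the second case this follows from $\varepsilon\le C/(n\tau^2)$.

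Let $D=ZZ^T/L$ and
$$R=I+\gamma^2D,\qquad F=\sqrt{1+\varepsilon}\,\gamma^2(D-\iota I),\qquad H=\varepsilon(\iota I+\gamma^2D).$$
Given $Z$, draw the $N$ pairs of corresponding columns of $(X_2,U)$ independently from the centered Gaussian law with covariance
$$\begin{pmatrix}R&F\\F&H\end{pmatrix}. \tag{9.12}$$
Set $X_1=\mathcal T(W;U,R)$, and let $X_3$ have independent $N(0,R)$ columns.

*Feasibility.* The blocks of (9.12) commute. The matrix is therefore positive semidefinite if, for each eigenvalue $d$ of $D$,
$$\varepsilon(1+\gamma^2d)(\iota+\gamma^2d)\ge(1+\varepsilon)\gamma^4(d-\iota)^2. \tag{9.13}$$
The norm bounds in the next two paragraphs follow from (9.2) and hold with probability $1-o(1)$.

If $L<n$, then $d\le9n/L$, that is, $\gamma^2d\le\varepsilon$. This implies (9.13). The columns of $R^{-1/2}U$ have covariance $R^{-1}H$, of rank $L$ and norm at most $\varepsilon^2$. As $N\le L$,
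$$\|R^{-1/2}U\|_{\rm op}\le3\varepsilon\sqrt L\le C/\tau .$$

If $L\ge n$, then $|d-1|\le8\sqrt{n/L}$, so $\gamma^4(d-1)^2\le\varepsilon/2$. Moreover,
$$(1+\gamma^2d)^2-\gamma^4(d-1)^2\ge1-\gamma^4\ge1/2 .$$
Together these give (9.13). Here $H=\varepsilon R$ and $N\le n$, so
$$\|R^{-1/2}U\|_{\rm op}\le3\sqrt{\varepsilon n}\le C/\tau .$$

In both cases $C$ is an absolute constant, so (9.9) gives (9.11) when $C_2$ is large.

*The null case.* Given $Z$, the columns of $X$ are independent $N(0,R)$ vectors. This is the conditional law of $Z\Pi+V$, where $\Pi$ has independent $N(0,\gamma^2/L)$ entries and $V$ is standard Gaussian. The output therefore has law $\mathbb Q_n$.

*The planted case.* Given $Z$, the matrix $X$ is centered Gaussian. The vectors $Xv_1$ and $Xv_2$ have covariances $R+H$ and $R$, and cross-covariance $F$. Complete $v_1,v_2$ to an orthonormal basis. The images of the other basis vectors are independent $N(0,R)$ vectors, independent of $(Xv_1,Xv_2)$. Thus, for all $v,v'$,
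$$\operatorname{Cov}(Xv,Xv'\mid Z)=(v^T\Theta v')\,D+(v^T\Omega v')\,I. \tag{9.14}$$
On the orthogonal complement of $v_1,v_2$, we have $\Theta=\gamma^2I$ and $\Omega=I$. In the basis $(v_1,v_2)$,
$$\Theta=\gamma^2\begin{pmatrix}1+\varepsilon&\sqrt{1+\varepsilon}\\\sqrt{1+\varepsilon}&1\end{pmatrix},\qquad\Omega=\begin{pmatrix}1+\iota\varepsilon&-\iota\gamma^2\sqrt{1+\varepsilon}\\-\iota\gamma^2\sqrt{1+\varepsilon}&1\end{pmatrix}.$$
Neither matrix depends on $Z$. We have $\Omega\succ0$ because $\gamma<1$. The matrix $\Theta$ is positive semidefinite and has the unit null vector
$$\theta=\frac{v_1-\sqrt{1+\varepsilon}\,v_2}{\sqrt{2+\varepsilon}}.$$

By (9.14), $(Z,X)$ has the law of $(Z,Z\Pi+V)$, where $Z,\Pi,V$ are independent, the rows of $\Pi$ are i.i.d. $N(0,\Theta/L)$, and the rows of $V$ are i.i.d. $N(0,\Omega)$. Given $\Pi$, the output is thus an i.i.d. non-degenerate Gaussian sample, and $\Pi\theta=0$ almost surely.

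Finally, (9.2) and $L\ge100K$ give, with probability $1-o(1)$,
$$4\|x\|^2\le1.35^2\gamma^2(2+\varepsilon)+\|\Omega\|_{\rm op}\le4 .$$
We discard the remaining mixture components, at a cost of $o(1)$.

**End of the proof of Proposition 8.3.** In both scenarios, the planted case has $\mathbb E[zy]=0$ and $\mathbb E[zx^T]\theta=0$. The unit vector $\theta$ is $s$-sparse and satisfies $\theta_1\ge g_1/2$. Hence $(\mathbb P,t\theta)\in\mathcal G(s)$ for all $t$, and (9.10) gives the bound on $\theta_1$. All steps use polynomially many random draws, matrix products and Cholesky factorizations. $\square$

**Proof of Theorem 8.2.** By (8.1) and $N_0\ge\sqrt N$, applying a polynomial-time procedure to the output of the reduction takes time polynomial in $N_0$. By Assumption 8.1, any event that is decidable in polynomial time has the same probability, up to $o(1)$, under $\mathbb Q_n$ and under the mixture in Proposition 8.3(b). It remains to bound probabilities under a component $\mathbb P$ of that mixture.

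(i) The classes $\mathcal G(s)$ increase with $s$. We may therefore replace $s$ by $\lceil C_*\sqrt{\log n}/\tau\rceil$, which is $o(\sqrt N)$.

For every real $b$, the pair $(\mathbb P,b\theta/\theta_1)$ belongs to $\mathcal G(s)$ and has first coefficient $b$. So $\mathbb P(b\in\widehat I)\ge1-\alpha$, and a level-$\alpha$ test of $\beta_1=b$ rejects with probability at most $\alpha$. By the reverse Fatou lemma, $\widehat I$ contains infinitely many integers with probability at least $1-\alpha$. On that event it is unbounded.

(ii) Both $(\mathbb P,0)$ and $(\mathbb P,\theta/2)$ belong to $\mathcal G_1(s)$, because $\|y-x^T\theta/2\|\le1$. Hence $\widehat I$ contains both $0$ and $\theta_1/2$ with probability at least $1-2\alpha$. The lower bound on $\theta_1$ completes the proof. $\square$
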